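# On the number of steps of the viability algorithm for delay differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Lipschitz delay differential inclusion $\dot x\in F(t,x_t)$, autonomous or periodic in time, under a compact state constraint. For how long must a history admit a feasible trajectory before one can conclude that it is viable forever, up to an error $\varepsilon$ in the dynamics and in the constraint? This time $T(\varepsilon)$ measures the number of steps of the viability algorithm. The size of the history space gives $\ln T(\varepsilon)\le C/\varepsilon$, which is optimal for general functionals. For finitely many constant delays spanning a space of dimension $r$ over $\mathbb Q$, we prove that $\ln T(\varepsilon)\le C\varepsilon^{-r/(r+1)}|\ln\varepsilon|^{1/(r+1)}$. The exponent $r/(r+1)$ cannot be lowered for a single delay, where it equals $1/2$. For $r\ge2$, it cannot be lowered under a Diophantine condition satisfied by almost all delays.

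**Index Terms**

Delay differential inclusions, state constraints, viability kernel, viability algorithm, relaxation.

## I. INTRODUCTION

Maturation times and transmission lags lead to control systems whose admissible velocities depend on past states. We write such a system, together with its state constraint, as

$$\dot x(t)\in F(t,x_t)\quad\text{a.e.},\qquad x_0=\varphi,\qquad x(t)\in K,\tag{1}$$

where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$ and $K\subset\mathbb R^n$ is compact.

For convex velocity sets, Haddad [10] characterized by a tangency condition the case where all histories are viable. Frankowska and Haidar [8] dispensed with convexity under an inward pointing condition, and proved relaxation and neighboring feasible trajectory theorems on bounded intervals. Without such conditions one has to find the *viability kernel* [4], the set of histories from which the constraint can be respected forever. The extension of viability algorithms to (1) motivates [8], but is not carried out there.

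In its simplest form, the viability algorithm [9], [19] determines, for increasing $T$, the set $\mathrm{Viab}_T$ of initial conditions having a relaxed feasible trajectory on $[0,T]$. Error estimates in the Hausdorff distance require further hypotheses, such as shadowing [18]. Indeed, for $\dot x=f(x)$ on $K=[0,1]$, with $f$ positive except for a very flat zero at $0$, the convergence is arbitrarily slow. We therefore measure the error on the data. Let $\mathrm{Viab}^\varepsilon$ be the viability kernel of $K+\varepsilon B$ under $F+\varepsilon B$, and set

$$T(\varepsilon):=\inf\{T>0:\ \mathrm{Viab}_T\subset\mathrm{Viab}^\varepsilon\}.\tag{2}$$

To our knowledge, the growth of $T(\varepsilon)$ has not been studied for delay inclusions.

The natural way to bound it is to wait until the state almost repeats. Without delay, this takes a time of order at most $\varepsilon^{-n}$. With a delay the state is a function, and an $\varepsilon$-net of Lipschitz histories has $\exp(c/\varepsilon)$ elements [13]. The finite models of delay systems in [14], [17] also rest on discretizing a function-valued state.

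We show that for constant delays one need not wait for the history to repeat. For a single delay,

$$\ln T(\varepsilon)\le C\sqrt{|\ln\varepsilon|/\varepsilon}.$$

Conversely, $\ln T(\varepsilon)\ge c/\sqrt\varepsilon$ for a fixed inclusion $\dot x(t)\in\mathcal F(x(t-\tau))$, of the type treated in [8, Section III-C]. For several delays of rational rank $r$, the exponent $1/2$ becomes $r/(r+1)$, and it is optimal under a Diophantine condition. The upper bounds come with a finite graph on which the discrete viability algorithm can be run, and which is much smaller than an $\varepsilon$-net of histories.

The gain comes from passing gradually from one trajectory to another. With one delay, we convert a fraction $\delta$ of the delay interval at a time, during $1/\delta$ consecutive intervals. The two trajectories then have to agree only within $\varepsilon/\delta$, on a set of bounded length, which is about $\delta/\varepsilon$ bits of information. The switching instants require $|\ln\varepsilon|/\delta$ further bits, and it remains to optimize $\delta$.

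This argument uses the space-time picture of a delay equation [2], and is related to the crossing sequences of Hennie [12]. Our lower bounds simulate counters by perturbed dynamics, in the spirit of [3]. For several delays the counter must tolerate errors. We build it from the probabilistically checkable proofs of [6], [7], and draw it in a grid, as is done for planar approximation problems in [15].

Section II fixes the setting. The results are stated in Section III and proved in Section IV.

## II. PRELIMINARIES

### A. Notations and definitions

We write $B$ for the closed Euclidean unit ball, $d_A$ for the distance to a set $A$, $\operatorname{co}A$ for its convex hull, and $s_+=\max\{s,0\}$. The space $\mathcal C$ of continuous functions on $[-\tau,0]$ carries the uniform norm. The letters $C,c$ denote positive constants which may change from line to line. They never depend on $\varepsilon$, or on the parameters $N,M,\kappa$ used below.

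*Definition 1:* A *relaxed feasible trajectory* on $[0,T]$ is a continuous function $x:[-\tau,T]\to K$, absolutely continuous on $[0,T]$, such that $\dot x(t)\in\operatorname{co}F(t,x_t)$ a.e. The set of their initial histories $x_0$ is $\mathrm{Viab}_T$.

A history $\varphi$ with values in $K$ belongs to $\mathrm{Viab}^\varepsilon$ if it has a continuous extension $x$ to $[-\tau,\infty)$, locally absolutely continuous on $[0,\infty)$, such that
$$\dot x(t)\in F(t,x_t)+\varepsilon B\ \text{ for a.e. }t\ge0,\qquad x(t)\in K+\varepsilon B\ \text{ for all }t\ge0.$$

Note that $F$ is not convexified in the definition of $\mathrm{Viab}^\varepsilon$. In the next definition, $p$ is the period of $F$ in time, which is arbitrary if $F$ is autonomous.

*Definition 2:* Let $H$ be a positive multiple of $p$. A *signature of step $H$* is a map $\operatorname{sig}$ with finite range, defined on the restrictions to $[0,H]$ of relaxed feasible trajectories. Its *graph* $\mathcal G$ has this range as set of nodes. For each relaxed feasible trajectory $x$ on $[0,2H]$, it has an arc from $\operatorname{sig}(x)$ to $\operatorname{sig}(x(H+\cdot))$.

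We denote by $\mathrm{Viab}(\mathcal G)$ the set of histories $x_0$, where $x$ is a relaxed feasible trajectory on $[0,H]$ such that an infinite path of $\mathcal G$ starts at $\operatorname{sig}(x)$.

The starting nodes of infinite paths are found by the discrete viability algorithm, that is, by repeatedly deleting the nodes without successor. If $\mathcal G$ has $S$ nodes, then

$$\mathrm{Viab}_{(S+1)H}\subset\mathrm{Viab}(\mathcal G).\tag{3}$$

Indeed, a trajectory on $[0,(S+1)H]$ gives a path through $S+1$ nodes, two of which coincide.

### B. Assumptions

The set $K$ is nonempty and compact, and $F:\mathbb R\times\mathcal C\rightsquigarrow\mathbb R^n$ has nonempty compact values. We use the following conditions.

(H1) $F(\cdot,\psi)$ is measurable and $p$-periodic for every $\psi$.

(H2) $F(t,\cdot)$ is Lipschitz for the Hausdorff distance on bounded sets, uniformly in $t$.

(H3) $F(t,\cdot)$ is bounded on bounded sets, uniformly in $t$.

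(H4) There are delays $\tau_1,\dots,\tau_m\in(0,\tau]$, $m\ge1$, such that, with $\tau_0=0$,
$$F(t,\psi)=\mathcal F(t,\psi(-\tau_0),\psi(-\tau_1),\dots,\psi(-\tau_m)).$$

Under (H4), $r$ denotes the dimension of the $\mathbb Q$-vector space spanned by the delays. Applying (H2) to piecewise affine histories shows that $\mathcal F(t,\cdot)$ is Lipschitz on bounded sets. No inward pointing condition is imposed.

## III. MAIN RESULTS

### A. Upper bound for constant delays

Set
$$\Theta_r(\varepsilon):=\varepsilon^{-\frac r{r+1}}\,|\ln\varepsilon|^{\frac1{r+1}}.$$

**Theorem 1:** *Assume (H1)–(H4). For every small $\varepsilon>0$ there is a signature of step $H\le C\varepsilon^{-1/(r+1)}$, obtained by rounding the values of a trajectory at finitely many fixed instants, whose graph $\mathcal G$ has $S\le\exp(C\Theta_r(\varepsilon))$ nodes and satisfies*
$$\mathrm{Viab}_{(S+1)H}\subset\mathrm{Viab}(\mathcal G)\subset\mathrm{Viab}^\varepsilon .$$
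*In particular, $\ln T(\varepsilon)\le C\Theta_r(\varepsilon)$.*

Solving for $\varepsilon$, we obtain a rate of convergence for the viability algorithm: for all large $T$,
$$\mathrm{Viab}_T\subset\mathrm{Viab}^\varepsilon\qquad\text{with}\qquad\varepsilon=C\,\frac{(\ln\ln T)^{1/r}}{(\ln T)^{1+1/r}}.$$

### B. Optimality of the exponent

In the next two theorems, the inclusion is autonomous, and neither it nor the constraint depends on $\varepsilon$.

**Theorem 2:** *For every $\tau>0$ there are a cube $K\subset\mathbb R^{12}$ and a Lipschitz map $\mathcal F:\mathbb R^{12}\rightsquigarrow\mathbb R^{12}$, whose values are nonempty finite sets, such that the inclusion $\dot x(t)\in\mathcal F(x(t-\tau))$ satisfies*
$$\ln T(\varepsilon)\ge c\,\varepsilon^{-1/2}\qquad\text{for all small }\varepsilon>0.$$

For $r\ge2$ delays, consider the condition

$$(D)\qquad\forall\,\beta>0\ \ \exists\,c_\beta>0\ \ \forall\,k\in\mathbb Z^r\setminus\{0\},\qquad|k_1\tau_1+\dots+k_r\tau_r|\ge c_\beta\|k\|^{1-r-\beta}.$$

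It holds for almost every $(\tau_1,\dots,\tau_r)$, by the Borel–Cantelli lemma. By Schmidt's theorem [20], it also holds for all algebraic delays that are linearly independent over $\mathbb Q$.

**Theorem 3:** *Let $r\ge2$ and let $\tau_1,\dots,\tau_r>0$ satisfy (D). There are an integer $n$, a cube $K\subset\mathbb R^n$ and a Lipschitz map $\mathcal F$ with nonempty compact convex values such that the inclusion*
$$\dot x(t)\in\mathcal F(x(t),x(t-\tau_1),\dots,x(t-\tau_r))$$
*satisfies*
$$\lim_{\varepsilon\to0}\frac{\ln\ln T(\varepsilon)}{|\ln\varepsilon|}=\frac r{r+1}.$$

By (3), every signature with $\mathrm{Viab}(\mathcal G)\subset\mathrm{Viab}^\varepsilon$ satisfies $(S+1)H\ge T(\varepsilon)$. For these examples, the exponent in the number of nodes in Theorem 1 is therefore optimal too, among all signatures whose step is polynomial in $1/\varepsilon$.

### C. General functionals

Assumption (H4) cannot be removed from Theorem 1.

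**Proposition 1:** *Under (H1)–(H3), $\ln T(\varepsilon)\le C/\varepsilon$ for all small $\varepsilon$. There are a cube $K$ and an autonomous $F$ satisfying (H1)–(H3) for which $\ln T(\varepsilon)\ge c/\varepsilon$ for all small $\varepsilon$.*

*Remark 1:* These results count steps and nodes. We do not estimate the cost of finding the arcs of $\mathcal G$, which is a problem on the bounded interval $[0,2H]$. The examples are Lipschitz, and nothing is claimed about optimality for smoother data. For one delay, a factor $|\ln\varepsilon|^{1/2}$ remains between the two bounds on $\ln T(\varepsilon)$.

## IV. PROOFS

### A. Proof of Theorem 1

The following lemma removes the convex hull, and turns a defect that is small in the mean into a uniformly small one.

**Lemma 1:** *Assume (H1)–(H3) and let $0<\eta\le1$. Let $y:[-\tau,\infty)\to K+B$ be continuous, locally absolutely continuous on $[0,\infty)$, and such that*
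$$\int_t^{t+1}d_{\operatorname{co}F(s,y_s)}(\dot y(s))\,ds\le\eta\qquad\forall\,t\ge0.$$
*Then there is a function $x$ with $x_0=y_0$, $\sup\|x-y\|\le4\eta$ and $\dot x(t)\in F(t,x_t)+C\eta B$ for a.e. $t\ge0$.*

*Proof.* The map $t\rightsquigarrow F(t,y_t)$ is bounded, and it is measurable by [8, Lemma 4]. Let $v(t)$ be the projection of $\dot y(t)$ onto its convex hull. As in the proof of [8, Theorem 2], Aumann's theorem [5], applied on consecutive short intervals, gives a measurable selection $f(t)\in F(t,y_t)$ such that $\|\int_0^t(f-v)\|\le\eta$ for all $t\ge0$. Set $\rho=0$ on $[-\tau,0]$ and
$$\rho(t)=\int_0^te^{s-t}\,(f(s)-\dot y(s))\,ds,\qquad t\ge0.$$
The contribution of $f-v$ is at most $2\eta$, by integration by parts. That of $v-\dot y$ is at most $\eta/(1-e^{-1})\le2\eta$. Hence $\|\rho\|\le4\eta$. The function $x=y+\rho$ satisfies $\dot x=f-\rho$, and (H2) concludes the proof. □

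*Proof of Theorem 1.* In view of (3), it suffices to construct a signature of the stated size with $\mathrm{Viab}(\mathcal G)\subset\mathrm{Viab}^{C\varepsilon}$, and then to replace $\varepsilon$ by $\varepsilon/C$. Set
$$\delta=(\varepsilon|\ln\varepsilon|)^{1/(r+1)},$$
so that $\varepsilon\le\delta$ for small $\varepsilon$, and

$$\delta/\varepsilon=\delta^{-r}|\ln\varepsilon|=\Theta_r(\varepsilon).\tag{4}$$

*Step 1. A function almost invariant under the delays.* The additive group generated by the delays has a basis $\omega_1,\dots,\omega_r>0$. By Dirichlet's theorem there is an integer $1\le q\le\delta^{1-r}$ with $d_{\mathbb Z}(q\omega_i/\omega_1)\le\delta$ for all $i$. If $r=1$, we take $q=1$. The number $\xi=q/\omega_1$ satisfies
$$c\le\xi\le C\delta^{1-r},\qquad d_{\mathbb Z}(\xi\tau_j)\le C\delta\quad(1\le j\le m).$$
Fix a constant $b\ge1$ such that $\delta\tau_j+d_{\mathbb Z}(\xi\tau_j)\le b\delta$ for all $j$, and define
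$$g(t)=\delta(t-2b)-d_{\mathbb Z}(\xi t),\qquad W=\{t:\ |g(t)|\le2b\delta\}.$$
Then

$$|g(t)-g(t-\tau_j)|\le b\delta\qquad\forall\,t\in\mathbb R,\ 0\le j\le m.\tag{5}$$

Let $H$ be the least multiple of $p$ such that $H\ge\tau+4b+1/(2\delta)$. We have $H\le C/\delta$ and $W\subset[0,H-\tau]$. The function
$$\chi=\min\{1,g_+/\varepsilon\}$$
vanishes on $(-\infty,0]$ and equals $1$ on $[H-\tau,\infty)$.

Call *pieces* the intervals $[k/(2\xi),(k+1)/(2\xi)]$, $k\in\mathbb Z$. On each piece $g$ is affine, with slope of modulus at least $\xi/2$ when $\varepsilon$ is small. Hence $W$ meets each piece in an interval of length at most $C\delta/\xi$. Likewise, the set
$$W_0=\{t:\ 0\le g(t)\le\varepsilon\}\subset W$$
meets each piece in an interval of length at most $2\varepsilon/\xi$. A unit interval meets at most $C\xi$ pieces, and $\chi$ is monotone on each of them. Therefore

$$\int_t^{t+1}\mathbf 1_W\le C\delta,\qquad\int_t^{t+1}|\dot\chi|\le C\xi\qquad\forall\,t.\tag{6}$$

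Altogether, $W$ meets at most $C\xi H\le C\delta^{-r}$ pieces, and its measure is at most $C$.

*Step 2. The signature.* For each piece $I$ meeting $W$, fix a point $s_I\in I\cap W$, chosen in $W_0$ whenever $I$ meets $W_0$. The signature of $x$ records, for each such $I$:

- the value $x(s_I)$, rounded to the lattice $(\varepsilon/\xi)\mathbb Z^n$;
- the values of $x$ on $(s_I+(\varepsilon/\delta)\mathbb Z)\cap I\cap W$, rounded to the lattice $(\varepsilon/\delta)\mathbb Z^n$.

The records at $s_I$ take at most $\varepsilon^{-C}$ values. By (H3), relaxed feasible trajectories have a common Lipschitz constant on $[0,H]$. Thus each further record in $I$ takes at most $C$ values once the neighboring one is known. There are at most $C\delta/\varepsilon$ further records in all. By (4),
$$\ln S\le C\delta^{-r}|\ln\varepsilon|+C\delta/\varepsilon\le C\Theta_r(\varepsilon).$$
The Lipschitz bound also shows that $\operatorname{sig}(x)=\operatorname{sig}(x')$ implies

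$$\|x-x'\|\le C\varepsilon/\delta\ \text{ on }W,\qquad\|x-x'\|\le C\varepsilon/\xi\ \text{ on }W_0.\tag{7}$$

*Step 3. Gluing two trajectories.* Let $x,x'$ be relaxed feasible trajectories on $[0,H]$ with the same signature, and set
$$y=(1-\chi)x+\chi x'\qquad\text{on }[-\tau,H].$$
Then $y_0=x_0$ and $y_H=x'_H$. Outside $W_0$, the value $y(t)$ is $x(t)$ or $x'(t)$. By (7), $d_K(y(t))\le C\varepsilon$ everywhere. We claim that, for a.e. $t\in[0,H]$,

$$d_{\operatorname{co}F(t,y_t)}(\dot y(t))\le C\frac\varepsilon\delta\,\mathbf 1_W(t)+C\frac\varepsilon\xi\,|\dot\chi(t)|.\tag{8}$$

If $t\notin W$, then by (5) the numbers $g(t-\tau_j)$, $0\le j\le m$, are all negative or all larger than $\varepsilon$. Near all the instants $t-\tau_j$, the function $y$ thus coincides with the same one of the two trajectories. By (H4), the left-hand side of (8) vanishes.

Let now $t\in W$, and suppose that $\chi(t)<1$. Then $g(t-\tau_j)\le\varepsilon+b\delta\le2b\delta$. So for each $j$, either $\chi(t-\tau_j)=0$ or $t-\tau_j\in W$. In both cases
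$$\|y(t-\tau_j)-x(t-\tau_j)\|\le C\varepsilon/\delta .$$
Hence $\dot x(t)$ is within $C\varepsilon/\delta$ of $\operatorname{co}F(t,y_t)$. If $\chi(t)>0$, then $g(t-\tau_j)\ge-b\delta$, so either $\chi(t-\tau_j)=1$ or $t-\tau_j\in W$. The same conclusion follows for $\dot x'(t)$. Now
$$\dot y=(1-\chi)\dot x+\chi\dot x'+\dot\chi\,(x'-x),$$
and $\dot\chi=0$ outside $W_0$. Convexity and (7) give (8). By (6), the integral of the right-hand side of (8) over any unit interval is at most $C\varepsilon$.

*Step 4. Following an infinite path.* Let $\varphi\in\mathrm{Viab}(\mathcal G)$. Take a trajectory $x^0$ starting from $\varphi$, and an infinite path starting at $\operatorname{sig}(x^0)$. For $k\ge1$, realize the $k$-th arc by a relaxed feasible trajectory $x^k$, translated to $[(k-1)H,(k+1)H]$. This is allowed because $H$ is a multiple of $p$.

For $k\ge0$, the trajectories $x^k$ and $x^{k+1}$ have the same signature on $[kH,(k+1)H]$. Glue them there as in Step 3. The glued arc starts with the history $x^k_{kH}$ and ends with $x^{k+1}_{(k+1)H}$, so these arcs fit together into one function $y$ with $y_0=\varphi$. It stays in $K+C\varepsilon B$ and satisfies the hypothesis of Lemma 1 with $\eta=C\varepsilon$. Hence $\varphi\in\mathrm{Viab}^{C\varepsilon}$. □

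### B. A common construction for the lower bounds

A linear change of time alters $\varepsilon$ and $T$ by constant factors only. In the examples we may thus assume that the largest delay is $\tau=\tau_1=1$.

Let $U\subset\mathbb R^d$ be nonempty and compact. Let $E(t,\psi,u)\in[0,1]$ be defined for $t\in\mathbb R$, histories $\psi$ in $\mathbb R^d$ and $u\in U$. We suppose that $E$ is continuous, $1$-periodic in $t$, and Lipschitz in $(t,\psi)$ uniformly in $u$.

An *exact arc of length $T$* is a Lipschitz function $\bar y:[-1,T]\to[-1,1]^d$ such that $\dot{\bar y}\in U$ a.e. and $E(t,\bar y_t,\dot{\bar y}(t))=0$ for a.e. $t\in[0,T]$. An *$\eta$-continuation* of its history $\bar y_0$ consists of a Lipschitz function $y:[-1,\infty)\to\mathbb R^d$ and a measurable function $u:[0,\infty)\to U$ such that

$$y_0=\bar y_0,\qquad\|\dot y-u\|\le\eta\ \text{ a.e.},\qquad\int_t^{t+1}E(s,y_s,u(s))\,ds\le\eta\quad\forall\,t\ge0.\tag{9}$$

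We shall use the following elementary fact. If $f\ge0$ is Lipschitz on $[0,\infty)$ and $\eta\le1$, then

$$\int_t^{t+1}f\le\eta\quad\forall\,t\ge0\qquad\Longrightarrow\qquad f\le C\sqrt\eta,\tag{10}$$

where $C$ depends only on the Lipschitz constant.

**Lemma 2:** *Given $U$ and $E$, there are an autonomous Lipschitz inclusion in $\mathbb R^{d+3}$, a cube $K$ and constants $C_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and the history of some exact arc of length $T$ has no $C_0\varepsilon$-continuation, then $T(\varepsilon)\ge T$. The right-hand side uses only the value of the history at $-1$ and the values used by $E$.*

*Proof.* We add a clock $w\in\mathbb C$ and a penalty variable $z\in\mathbb R$. Let $\nu=\pi/10$ and $\alpha=\mathrm i\nu e^{\mathrm i\nu}$. For $w\ne0$, let $\vartheta(w)=\nu^{-1}\arg w\in\mathbb R/20\mathbb Z$. Consider the system

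$$\begin{cases}\dot y(t)=u(t)\in U,\\ \dot w(t)=\alpha\,w(t-1),\\ \dot z(t)=|z(t-1)|+\big||w(t-1)|-1\big|+\min\{1,2|w(t-1)|\}\,E\big(\vartheta(w(t-1)),y_t,u(t)\big),\end{cases}\tag{11}$$

with $K=[-2,2]^{d+2}\times[-4,0]$. The last term, extended by $0$ when $w(t-1)=0$, is Lipschitz. For an exact arc $\bar y$, the function $(\bar y(t),e^{\mathrm i\nu t},0)$ is a feasible trajectory, so its initial history $\varphi$ lies in $\mathrm{Viab}_T$.

It suffices to show that $\varphi\in\mathrm{Viab}^\varepsilon$ yields a $C\varepsilon$-continuation. Let $(y,w,z)$ be given by Definition 1. By measurable selection, it solves (11) for some measurable $u$, up to an error of norm at most $\varepsilon$.

*Step 1. The penalty.* We have $z\le\varepsilon$ and $\dot z(t)\ge|z(t-1)|-\varepsilon\ge-\varepsilon$. Suppose that $z$ reaches $-4\varepsilon$, for the first time at $t_1$. Then $t_1\ge4$ and $z\le-2\varepsilon$ on $[t_1-2,t_1]$. Hence $\dot z\ge\varepsilon$ on $[t_1-1,t_1]$, which contradicts the choice of $t_1$. So $-4\varepsilon<z\le\varepsilon$.

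It follows that each of the three terms in the last equation of (11) has integral at most $6\varepsilon$ over every unit interval. Since $w$ is bounded, it is Lipschitz, and (10) gives $\big||w|-1\big|\le C\sqrt\varepsilon$. In particular, the factor in front of $E$ equals $1$.

*Step 2. The clock.* For $\operatorname{Re}\lambda\ge-1$ we have $|\alpha e^{-\lambda}|\le\nu e<1$. By Rouché's theorem on the unit circle, $\lambda-\alpha e^{-\lambda}$ has exactly one zero in this half-plane, the simple zero $\mathrm i\nu$. The fundamental solution of the second equation is therefore $c_1e^{\mathrm i\nu t}+O(e^{-t/2})$ for some $c_1\in\mathbb C$ (see [11, Chapters 1 and 7]). Variation of constants gives
$$w(t)=A(t)e^{\mathrm i\nu t}+O(\varepsilon),\qquad A=1\ \text{ on }[-1,0],\qquad|\dot A|\le C\varepsilon,$$
uniformly in $t$. By Step 1, $|A|\ge1/2$. Set $s(t)=t+\nu^{-1}\arg A(t)$, with the continuous argument vanishing on $[-1,0]$. Then $|\dot s-1|\le C\varepsilon$, and $\vartheta(w(t-1))=s(t)+O(\varepsilon)$ modulo $1$.

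Define $\tilde y(s(t))=y(t)$ and $\tilde u(s(t))=u(t)$. Since $y$ is Lipschitz on $[-1,\infty)$, we have $\|\tilde y_{s(t)}-y_t\|\le C\varepsilon$ and $\|\dot{\tilde y}-\tilde u\|\le C\varepsilon$. By Step 1 and the Lipschitz continuity of $E$, the pair $(\tilde y,\tilde u)$ satisfies (9) with $\eta=C\varepsilon$. □

Letters of a finite alphabet will be identified with orthonormal vectors and written as triangular pulses. They are read as follows.

(R) *Let $f$ be continuous on $[t_*-3h/4,\,t_*+3h/4]$. Suppose that each $f(t)$ is within $h/10$ of $(h-|t-t_*|)a$ for some letter $a$. Then $a$ is unique and does not depend on $t$.*

Indeed, on this interval the pulses of two distinct letters are at distance at least $\sqrt2h/4>h/5$.

### C. Proof of Theorem 2

*Step 1. A binary counter.* Let $N\in\{2,4,8,\dots\}$ and $h=1/N$. For digits $b_i\in\{0,1\}$ and carries $c_i\in\{0,1\}$, consider the rule

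$$b_i+2c_i=b_{i-N}+\begin{cases}1&\text{if }N\mid i,\\ c_{i-1}&\text{otherwise,}\end{cases}\qquad\text{and}\qquad c_i=0\ \text{ if }N\mid i+1.\tag{12}$$

If (12) holds for $\ell N\le i<(\ell+1)N$, then
$$\sum_{j=0}^{N-1}2^jb_{\ell N+j}=1+\sum_{j=0}^{N-1}2^jb_{(\ell-1)N+j}.$$
These sums are bounded, so no sequence satisfies (12) for all large $i$. On the other hand, starting from $b_i=c_i=0$ for $-N\le i<0$, binary addition gives a sequence satisfying (12) for $0\le i\le NT_N$, where $T_N=2^N-2$.

For this sequence, regard the letter $a_i=(b_i,c_i,i\bmod2)$ as a vector of the canonical basis of $\mathbb R^8$. Let $\bar v^N$ be the piecewise affine function with $\bar v^N(ih)=ha_i$, and set
$$\bar y^N=(h,\bar v^N):[-1,T_N]\to\mathbb R^9.$$
Let $U$ be the finite set of vectors $(0,a'-a)$, where $a,a'$ are distinct letters. For $u\in U$, let $Z_u$ be the set of all points
$$(t+j,\ \bar y^N(t-1)),\qquad j\in\mathbb Z,\quad N\in\{2,4,\dots\},$$
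where $t$ lies in a cell $[ih,(i+1)h]\subset[0,T_N]$ on which $\dot{\bar y}^N=u$. Define
$$E(t,\psi,u)=\min\{1,\ d_{Z_u}(t,\psi(-1))\},$$
with $E=1$ if $Z_u$ is empty. Each $\bar y^N$ is an exact arc of length $T_N$, and (11) has the form required in the theorem.

We claim that, for a small constant $\kappa>0$, the history $\bar y^N_0$ has no $\kappa^2h^2$-continuation. Suppose that $(y,u)$ is one, and write $y=(q,v)\in\mathbb R\times\mathbb R^8$.

*Step 2. Reading the letters.* Let $Z=\bigcup_uZ_u$. By (10), $d_Z(t,y(t-1))\le C\kappa h$ for all $t\ge0$. The $q$-coordinates of the points of $Z$ are powers of $2$, and $q=h$ on $[-1,0]$. By continuity, $|q-h|\le C\kappa h$ at all times. Hence the points of $Z$ within $h/4$ of $(t,y(t-1))$ all come from the same $N$.

Thus for each $t\ge0$ there is $t'$ such that $d_{\mathbb Z}(t-t')\le C\kappa h$ and $\|v(t)-\bar v^N(t')\|\le C\kappa h$. Since $N$ is even, integer translations in time preserve the parity of the indices. For $i\ge1$ we can therefore apply (R), with $t_*=ih$, to the component of $v$ along the letters of parity $i$. We obtain a letter $a'_i$ of that parity, and $\|v(ih)-ha'_i\|\le C\kappa h$.

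*Step 3. The letters obey the rule.* Fix $i\ge N$ and let $u_i=(0,a'_{i+1}-a'_i)$. By Step 2 and (9),
$$\int_{ih}^{(i+1)h}\langle u(t),u_i\rangle\,dt\ge(2-C\kappa)h.$$
The integrand equals $2$ when $u(t)=u_i$, and is at most $1$ otherwise. So $u(t)=u_i$ on this cell outside a set of measure $C\kappa h$. By (9), the middle half of the cell contains an instant $t$ such that
$$u(t)=u_i,\qquad d_{Z_{u_i}}(t,y(t-1))\le4\kappa^2h.$$

Take a point $(t'+j,\bar y^N(t'-1))\in Z_{u_i}$ within $5\kappa^2h$ of $(t,y(t-1))$. Then $t'$ is interior to the cell of index $i'=i-jN$, on which $\bar y^N$ has slope $u_i$. Hence $(a'_i,a'_{i+1})=(a_{i'},a_{i'+1})$. Comparing $v(t-1)$ with $\bar v^N(t'-1)$ and using the uniqueness in (R), we also get $a'_{i+1-N}=a_{i'+1-N}$.

The sequence $(a_i)$ satisfies (12) at the index $i'+1$, and $i'\equiv i$ modulo $N$. So $(a'_i)$ satisfies (12) at the index $i+1$. This holds for all $i\ge N$, which is impossible. The claim follows.

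By Lemma 2, $T(\varepsilon)\ge2^N-2$ whenever $\varepsilon$ is small and $C_0\varepsilon\le\kappa^2N^{-2}$. Choosing the largest such $N$ proves the theorem. □

### D. Proof of Theorem 3

With several delays we use pulses much narrower than $\sqrt\varepsilon$. The perturbation can then alter some letters, and the counter must resist this.

Call *sites* the elements $(g,k)$ of $\mathbb Z\times\{1,\dots,M\}^r$. Two sites are *adjacent* if they are at distance $1$. A *rule* over a finite alphabet $\Sigma$ prescribes the allowed pairs of labels for each pair of adjacent sites. Set $P=2rM$. A rule is *periodic* if it is invariant under $g\mapsto g+P$. The *slab* $\ell$ consists of the sites with $\ell P\le g\le(\ell+1)P$.

**Lemma 3:** *Let $r\ge2$. There are a finite alphabet $\Sigma$ and constants $\gamma,C_1>0$ such that, for every large $M$ and for $N=\lfloor M^r/(\ln M)^{C_1}\rfloor$, some periodic rule has the following properties.*

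*(a) There is a labelling which violates no pair of sites with $|g|\le2^N$.*

*(b) Every labelling violates at least $\gamma M^r$ pairs in each of infinitely many slabs $\ell\ge0$.*

*Proof.* We use four known results.

1. *Codes* (Spielman [21]). There is $\delta_0>0$ such that, for all large $N$, some map $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^{N'}$, with $N'\le CN$, has the following properties. It is computed by a Boolean circuit of size at most $CN$. The message is a subword of its codeword, at fixed positions. Distinct codewords differ in at least $\delta_0N'$ positions.

2. *Assignment testers* (Dinur [7, Section 9], building on [6]). For every $\delta_1>0$ there are $\gamma_1>0$ and a finite alphabet $\Gamma\supset\{0,1\}$ with the following property. To each Boolean circuit of large size $s$ one can associate a nonempty list of at most $s(\ln s)^C$ constraints. Each involves two variables, taken among the inputs and auxiliary $\Gamma$-valued variables. Every accepted input extends to an assignment satisfying all the constraints. If an assignment violates a fraction less than $\gamma_1$ of them, its input differs from an accepted one in a fraction at most $\delta_1$ of the positions.

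3. *Expanders* (see [7, Section 2]). On every finite set there is a multigraph of degree at most $C$ in which each subset $A$ containing at most half of the vertices has at least $|A|$ outgoing edges.

4. *Routing* (see [1]). Every permutation of $\{1,\dots,M\}^r$ is a product of at most $(2r-1)M$ rounds, each exchanging disjoint pairs of neighbors.

*Step 1. A chain of constraints.* Identify integers with their binary expansions. By 1, a circuit of size at most $CN$ accepts exactly the pairs
$$(\mathrm{Enc}(j),\mathrm{Enc}(j+1)),\qquad0\le j<2^N-1.$$
Apply 2 with $\delta_1=\delta_0/5$. If $C_1$ is large, the list has at most $M^r/2$ constraints. By repeating it, we may assume that its length $\mu$ lies between $M^r/4$ and $M^r/2$.

For $\ell\in\mathbb Z$, let *block* $\ell$ be a copy of this list, with inputs $(X_\ell,X_{\ell+1})$ and its own auxiliary variables. No assignment violates fewer than $\gamma_1\mu$ constraints in every block of large index. Otherwise each such pair $(X_\ell,X_{\ell+1})$ would be within $2\delta_1N'$ positions of some $(\mathrm{Enc}(j_\ell),\mathrm{Enc}(j_\ell+1))$. Since $4\delta_1<\delta_0$, this gives $j_{\ell+1}=j_\ell+1$ for all large $\ell$, although $j_\ell<2^N$.

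*Step 2. Bounding the degrees.* We follow [16]. Replace each occurrence of a variable by a separate vertex, so that each block has $2\mu$ vertices and each constraint becomes an edge. On the occurrences of each variable, place an expander whose edges require equality. Do this invariantly under $\ell\mapsto\ell+1$. The resulting graph has bounded degree, and each edge lies within one block or joins two consecutive blocks. We attach each edge to the lower of the blocks it meets.

Given values at the vertices, assign to each variable the most frequent value among its occurrences. By 3, the number of occurrences with another value is at most twice the number of violated equalities among those occurrences. Hence the number of constraints of block $\ell$ violated by this assignment is at most a constant times the number of violated edges attached to the blocks $\ell-1,\ell,\ell+1$. By Step 1, infinitely many blocks $\ell\ge0$ have at least $cM^r$ violated edges attached to them.

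*Step 3. Drawing the graph.* Place the vertices of block $\ell$ at distinct sites of the layer $g=\ell P$, in the same way for all $\ell$. Split the edges attached to block $\ell$ into a bounded number of matchings, keeping those within the block apart from those leading to the next one.

Orient each edge from a vertex of block $\ell$. Each matching then defines a partial injection of $\{1,\dots,M\}^r$. Extend it to a permutation, and perform the rounds given by 4 in successive layers. Then move in the $g$-direction, forward or backward, to the layer of the other endpoint. Each edge thus becomes a walk in slab $\ell$, and each site is visited a bounded number of times in all.

The label of a site lists the value of the vertex placed there, if any, and one value for each visit of a walk. In a Boolean variable, any symbol other than $1$ is read as $0$. A fixed alphabet $\Sigma$ suffices. The rule requires that the value carried by a walk be preserved at each step. At the first step, it must equal the value of the initial vertex. At the last step, it must satisfy, together with the value of the final vertex, the constraint of the edge. This rule is periodic.

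A violated edge forces a violated pair on its walk, and each pair lies on boundedly many walks. So Step 2 gives (b).

For (a), take $X_\ell=\mathrm{Enc}(\ell+2^{N-1})$ for $-2^{N-1}\le\ell<2^{N-1}$, with the auxiliary values provided by 2. Give arbitrary values to the remaining variables, and copy all values to the occurrences and along the walks. Violations occur only in slabs with $\ell<-2^{N-1}$ or $\ell\ge2^{N-1}-1$, where $|g|>2^N$. □

*Proof of Theorem 3.* Recall that $\tau_1=1$ is the largest delay. Let $M$ run through the large powers of $2$, and set
$$h=h_M=\frac1{M+2}\min\Big\{d_{\mathbb Z}(k_2\tau_2+\dots+k_r\tau_r):\ k_j\in\mathbb Z,\ 0<\max_j|k_j|\le M\Big\}.$$
By (D) and the pigeonhole principle, for every $\beta>0$ and all large $M$,

$$M^{-r-\beta}\le h\le M^{-r}.\tag{13}$$

*Step 1. The exact arcs.* To the site $\sigma=(g,k)$ we associate the instant
$$t_\sigma=g+k_1h+k_2\tau_2+\dots+k_r\tau_r.$$
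The instants of adjacent sites differ by $h$ or by one of the delays. By the choice of $h$, sites which differ in a coordinate other than $k_1$ have instants at least $3h$ apart.

Let $(a_\sigma)$ be the labelling of Lemma 3(a). Regard the elements of $\Sigma\times\{0,1\}$ as orthonormal vectors, and set
$$\bar v^M(t)=\sum_\sigma(h-|t-t_\sigma|)_+\,(a_\sigma,\ k_1\bmod2),\qquad\bar y^M(t)=\big(1/M,\ e^{2\pi\mathrm it/P},\ \bar v^M(t)\big).$$
Pulses of the same parity do not overlap, so $\bar v^M$ is $\sqrt2$-Lipschitz. Let $T_M=2^N-1$, and let $Z$ be the set of all points
$$\big(t+j,\ \bar y^M(t-\tau_0),\dots,\bar y^M(t-\tau_r)\big),\qquad j\in\mathbb Z,\quad t\in[0,T_M],$$
for all the values of $M$. Take $U=2B$ and
$$E(t,\psi)=\min\{1,\ d_Z(t,\psi(-\tau_0),\dots,\psi(-\tau_r))\}.$$
Each $\bar y^M$ is an exact arc of length $T_M$. Since $E$ does not depend on $u$, the right-hand side of (11) has convex values.

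We claim that, for a small constant $\kappa>0$, the history $\bar y^M_0$ has no $\eta$-continuation with
$$\eta=\kappa M^{r-1}h^2.$$
Suppose that $y=(q,\zeta,v)$ is one. The function $f(t)=E(t,y_t)$ is Lipschitz, with a constant independent of $M$.

*Step 2. Synchronization.* By (10) and (13), $f\le C\sqrt\eta\le CM^{-3/2}$. Hence $(q(t),\zeta(t))$ is always within $CM^{-3/2}$ of a point
$$\big(1/M',\ e^{2\pi\mathrm i(t-j)/(2rM')}\big),\qquad j\in\mathbb Z,$$
where $M'$ is a power of $2$. Those of these points which differ from $(1/M,e^{2\pi\mathrm it/P})$ are at distance at least $c/M$ from it. By continuity and the initial condition, only $M'=M$ and $j\in P\mathbb Z$ can occur.

Consequently, whenever $f(t)<h/30$, there is $j\in P\mathbb Z$ such that

$$d_{[0,T_M]}(t-j)<h/30,\qquad\|v(t-\tau_i)-\bar v^M(t-j-\tau_i)\|\le h/10\quad(0\le i\le r).\tag{14}$$

*Step 3. Reading a labelling.* Call a site $\sigma$ with $t_\sigma\ge1$ *good* if $f<h/30$ on $[t_\sigma-3h/4,\,t_\sigma+3h/4]$, and *bad* otherwise. For a good site, (14) and (R), applied to the component of $v$ with the parity of $k_1$, define a label $a'_\sigma$. Label all other sites arbitrarily.

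Let $\sigma,\sigma'$ be adjacent good sites with $t_\sigma<t_{\sigma'}$. If $t_{\sigma'}=t_\sigma+h$, apply (14) at $t=t_\sigma+h/2$. If $t_{\sigma'}=t_\sigma+\tau_i$, apply it at $t=t_{\sigma'}$. In both cases, the uniqueness in (R) gives
$$(a'_\sigma,a'_{\sigma'})=(a_{\sigma-(j,0)},\,a_{\sigma'-(j,0)})$$
for one and the same $j\in P\mathbb Z$. The instants of the two translated sites are within $h$ of $[-1,T_M]$, so these sites satisfy $|g|\le2^N$. By Lemma 3(a) and periodicity, the pair $\sigma,\sigma'$ obeys the rule.

*Step 4. Counting the errors.* For a bad site, the Lipschitz continuity of $f$ gives
$$\int_{t_\sigma-h}^{t_\sigma+h}f\ge ch^2.$$
Almost every instant lies in at most two of these intervals, and the instants of a slab lie in an interval of length $CM$. By (9), each slab $\ell\ge1$ therefore contains at most $CM\eta/h^2=C\kappa M^r$ bad sites. By Step 3, it contains at most $C\kappa M^r$ violated pairs. For small $\kappa$, this contradicts Lemma 3(b) and proves the claim.

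By Lemma 2 and (13), $T(\varepsilon)\ge2^N-1$ whenever $M$ is large and $C_0\varepsilon\le\kappa M^{-r-1-2\beta}$. Choosing the largest such $M$ gives
$$\liminf_{\varepsilon\to0}\frac{\ln\ln T(\varepsilon)}{|\ln\varepsilon|}\ge\frac r{r+1+2\beta}.$$
The inclusion does not depend on $\beta$, which is arbitrary. Theorem 1 gives the matching upper bound. □

### E. Proof of Proposition 1

*Upper bound.* Fix a multiple $H\ge2\tau+1$ of $p$. Let the signature record the values on $\varepsilon\mathbb Z\cap[0,H]$, rounded to $\varepsilon\mathbb Z^n$. The Lipschitz bound gives $\ln S\le C/\varepsilon$, and trajectories with the same signature are $C\varepsilon$-close on $[0,H]$. Glue them with $\chi(t)=\min\{1,(t-\tau)_+\}$. The defect vanishes for $t<\tau$, and is at most $C\varepsilon$ afterwards by (H2). Step 4 of the proof of Theorem 1 and (3) give the bound.

*Lower bound.* Let $N\in\{2,4,\dots\}$ and $h=1/(6N)$. To an integer $0\le k<2^N$ with binary digits $b_0,\dots,b_{N-1}$, associate the *word*
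$$Y^N_k(t)=\Big(h,\ \sum_{i=0}^{N-1}b_i\,(h-|t-(2i+1)h|)_+\Big),\qquad0\le t\le1/3.$$
Any other word, for any value of $N$, is at uniform distance at least $h/2$ from $Y^N_k$. Let $\bar y^N$ be the concatenation of $Y^N_0,Y^N_1,\dots$, starting at time $-1$ and ending at $T_N=2^N/3-1$. Take $U=B$ and
$$E(t,\psi)=\min\Big\{1,\ \inf\big(|t-j-t'|+\|\psi-\bar y^N_{t'}\|\big)\Big\},$$
where the infimum runs over all $N$, all $j\in\mathbb Z$ and all $t'\in[0,T_N]$. Each $\bar y^N$ is an exact arc.

Suppose that $y$ is an $\eta$-continuation of $\bar y^N_0$, with $\eta=h/50$. For each integer $\ell\ge-1$, the middle third of $[(\ell+2)/3,(\ell+3)/3]$ contains an instant $t$ with $E(t,y_t)\le9\eta$. Hence the restrictions of $y$ to $[\ell/3,(\ell+1)/3]$ and $[(\ell+1)/3,(\ell+2)/3]$ are within $10\eta$ of two consecutive words.

On $[-1/3,0]$, the function $y$ is the word $Y^N_2$. Since $20\eta<h/2$, induction shows that the following intervals carry $Y^N_3,Y^N_4,\dots$ indefinitely, which is impossible. By Lemma 2, $T(\varepsilon)\ge2^N/3-1$ whenever $\varepsilon$ is small and $C_0\varepsilon\le1/(300N)$. Choosing the largest such $N$ concludes the proof. □
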